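# Dimension-Free and Optimal Generalization Bounds for Flat Hilbert Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat Hilbert Bayesian Inference (FHBI; Truong et al., 2025) learns a transport map $I+f$, where $f$ lies in a vector-valued reproducing kernel Hilbert space (RKHS). Its generalization bound involves a sharpness term, and a remainder that grows with both the parameter dimension and the size of a discretization of the RKHS. We remove all three for the loss that FHBI optimizes. For bounded $L$-Lipschitz losses and a reference distribution that is smooth at scale $\tau$, the generalization gap is $O\big((1+(L+1/\tau)\|f\|)/\sqrt n\big)$, simultaneously for all normalized kernels and in every dimension. More generally, we determine the optimal dimension-free remainder, up to universal constants, for every concave modulus of continuity. The lower bound persists when the sharpness term is allowed. For regular kernels such as the RBF kernel, the rate $n^{-1/2}$ holds for all Hölder losses. The corresponding bound for the population posterior needs no VC dimension.

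## 1. Introduction

Stein variational gradient descent (SVGD; Liu and Wang, 2016) approximates a posterior by pushing a reference distribution $q$ on $\mathbb R^d$ through maps $I+f$, with $f$ in an RKHS $\mathcal H^d$. Since $f$ is fitted to $n$ data points, one needs to know whether the resulting distribution generalizes.

Truong et al. (2025) combine this approach with sharpness-aware minimization. Their main result, Theorem 4.2, states that a Hölder loss on $\mathcal H^d$ satisfies

$$
\tilde L_{\mathcal D}(f)\le \max_{\|f'-f\|_{\mathcal H^d}\le\rho}\tilde L_{\mathcal S}(f')+O\left(\sqrt{\frac{\log(1+1/\rho^2)+\log(n/\delta)}{n-1}}\right). \tag{1}
$$

In the formal version in their appendix, the first logarithm is multiplied by $Nd$. Here $N$ is the number of nodes used to discretize the RKHS, and it must grow for the discretization error to vanish. Thus their argument does not give a dimension-free bound.

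**Contribution.** We first show that (1) cannot hold uniformly over an RKHS ball for arbitrary losses (Proposition 4.1). We then study the *transport loss*, to which (1) is applied in FHBI. Under a smoothness condition on $q$, which Gaussian initialization satisfies, we obtain the following.

1. A bound with no sharpness term, no discretization, no dependence on $d$ and no $\log n$. It needs no smoothness of the kernel and no invertibility of $I+f$. A lower bound matches it in the sample size, the RKHS radius, the scale of $q$ and the modulus of continuity, even when sharpness is allowed (Theorem 4.2).
2. A dimension-free $n^{-1/2}$ bound for every Hölder exponent when the kernel is regular (Theorem 4.3).
3. A comparison of the population and empirical KL objectives with no VC dimension, and with $\sqrt{\log(1/\delta)}$ in place of the factor $1/\delta$ in Theorem 4.3 of Truong et al. (Theorem 4.4).

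**Organization.** Section 2 discusses earlier work, and Section 3 sets the notation. Section 4 presents the results. Appendix A contains all proofs.

## 2. Related Works

**Sharpness-aware minimization.** The bound of Foret et al. (2021), on which (1) is based, grows with the dimension. Norton and Royset (2023) prove a covering-number bound for the same objective. Uniform convergence can fail for high-dimensional Lipschitz losses (Shalev-Shwartz et al., 2010), and flatness does not always repair it (Schliserman et al., 2025). Proposition 4.1 is a modest adaptation of these ideas.

**Generalization of transported distributions.** For Lipschitz transport losses and $\|f\|_{\mathcal H^d}\le R$, the vector-contraction inequality of Maurer (2016) gives $O(LR\sqrt{d/n})$. We replace $L\sqrt d$ by $L+1/\tau$. Classical PAC-Bayes bounds (McAllester, 2003) involve the KL divergence of the transported distribution, which is infinite if, for example, $I+f$ is constant on an open set. Wasserstein bounds avoid this problem (Amit et al., 2022; Viallard et al., 2024; Beck et al., 2026). For general Lipschitz losses, however, their transport coefficients either do not decay with $n$ or depend on the complexity of the parameter space.

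The closest technique is that of Miyaguchi (2019), who integrates a PAC-Bayes bound along a path of distributions. Related chaining arguments appear in Asadi et al. (2018), Zhou et al. (2023), and Chu and Raginsky (2023). Our Lemma A.4 is an inequality of this type. Our path uses the Gaussian test channel of rate-distortion theory (Cover and Thomas, 2006). To our knowledge, the new steps are the dimension-free entropy estimate along this path, its integration to a nuclear norm, and the matching lower bound.

**Bayesian inference.** Analyses of SVGD control the entropy of a *small* RKHS step through a log-determinant expansion (Liu, 2017; Korba et al., 2020). We use that calculation for the contractive part of a large step. Catoni (2007, Section 2.1.5) compares divergences to population and empirical Gibbs posteriors without a VC dimension, at the price of a multiplicative factor. Our remainder is additive and does not grow with the empirical divergence.

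## 3. Backgrounds and Notations

**Bayesian inference.** Let $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ be measurable. Write $\mathcal L_{\mathcal D}(\theta)=\mathbb E_z\ell(\theta,z)$ and $\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_i\ell(\theta,z_i)$. For a prior $p$, the population and empirical posteriors are

$$
P_{\mathcal D}=e^{-\mathcal L_{\mathcal D}}p/Z_{\mathcal D},\qquad P_{\mathcal S}=e^{-\mathcal L_{\mathcal S}}p/Z_{\mathcal S}.
$$

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. The loss has modulus $\omega$ if $|\ell(\theta,z)-\ell(\theta',z)|\le\omega(|\theta-\theta'|)$ for all $\theta,\theta',z$. Hölder losses correspond to $\omega(x)=\min\{1,Lx^s\}$ with $0<s\le1$. Throughout, $\delta\in(0,1)$, and $c,C$ are positive universal constants.

**Reproducing kernel Hilbert spaces.** All kernels are measurable, have a separable RKHS $\mathcal H$, and satisfy $k(\theta,\theta)\le1$. Put $k_\theta=k(\cdot,\theta)$ and $\|f\|_{\mathcal H^d}^2=\sum_i\|f_i\|_{\mathcal H}^2$. A kernel is *$\sigma$-regular* if $\|k_\theta-k_{\theta'}\|_{\mathcal H}\le|\theta-\theta'|/\sigma$. The RBF kernel $\exp(-|\theta-\theta'|^2/2\sigma^2)$ is $\sigma$-regular.

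For a loss $\tilde\ell:\mathcal H^d\times\mathcal Z\to[0,1]$ with population and empirical averages $\tilde L_{\mathcal D}$ and $\tilde L_{\mathcal S}$, the smallest remainder in (1) that is valid on the ball of radius $R$ is

$$
\Gamma_{R,\rho}=\sup_{\|f\|_{\mathcal H^d}\le R}\Big[\tilde L_{\mathcal D}(f)-\sup_{\|f'-f\|_{\mathcal H^d}\le\rho}\tilde L_{\mathcal S}(f')\Big].
$$

Uniformity is essential because $f$ is learned. For a single fixed $f$, Hoeffding's inequality would suffice.

**Transport losses.** The reference density $q=e^{-V}$ does not depend on $\mathcal S$. We call it *$\tau$-smooth* if $V$ is $C^1$ and

$$
V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\frac{|y-x|^2}{2\tau^2}\qquad\text{for all }x,y. \tag{2}
$$

Examples are Gaussians with covariance at least $\tau^2I$, and all convolutions $\mu*\mathcal N(0,\tau^2I)$. Log-concavity is not required.

For $u\in L^2(q;\mathbb R^d)$, let $q_{[I+u]}$ be the law of $\theta+u(\theta)$ when $\theta\sim q$. The *transport loss* and the *nuclear size* of $u$ are

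$$
\tilde\ell(u,z)=\mathbb E_q\,\ell(\theta+u(\theta),z),\qquad \|u\|_*=\operatorname{tr}\Big[\big(\mathbb E_q\,uu^\top\big)^{1/2}\Big].
$$

Lemma A.1 shows that $\|f\|_*\le\|f\|_{\mathcal H^d}$ for every kernel. The functional to which Truong et al. apply (1) is the transport loss plus a term that does not depend on the data.

## 4. Generalization of Functional Updates

We begin with what sharpness alone can deliver. Let $M$ be the supremum of the cardinalities of subsets of $\{\|f\|_{\mathcal H^d}\le R\}$ whose pairwise distances exceed $\rho$.

**Proposition 4.1 (Arbitrary functional losses).**

(a) *Suppose $M<\infty$. For every $\tilde\ell$ and $\mathcal D$, with probability at least $1-\delta$,*
$$\Gamma_{R,\rho}\le\sqrt{\log(2M/\delta)/(2n)}.$$
*For some $\mathcal D$ and some loss that is Lipschitz in $f$, we have $\mathbb E(\Gamma_{R,\rho})_+\ge c\min\{1,\sqrt{\log(2M)/n}\}$.*

(b) *Suppose $\dim\mathcal H=\infty$ and $\rho<\sqrt2R$, and let $\mathcal D$ be uniform on $[0,1]^m$. There is a loss, jointly Lipschitz in $(f,z)$, such that $\Gamma_{R,\rho}\ge\frac18n^{-1/m}$ for every $n$ and every sample.*

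For $m\ge3$, part (b) rules out (1) as a uniform bound, even if its constant may depend on the loss and the kernel. A dimension-free theorem must therefore use the structure of the loss.

### 4.1. Theoretical analysis

From now on, $\tilde\ell$ is the transport loss. Define

$$
\Phi=\frac1{\sqrt n}+\omega(R)\min\Big\{1,\frac{R}{\tau\sqrt n}\Big\}+\omega\Big(\frac R{\sqrt n}\Big).
$$

**Theorem 4.2 (Optimal dimension-free bound).** *In (a) and (b), let $q$ be $\tau$-smooth, and let $d$ and $\mathcal D$ be arbitrary.*

(a) *Suppose $\ell$ is $L$-Lipschitz in $\theta$. With probability at least $1-\delta$, every $u\in L^2(q;\mathbb R^d)$ satisfies*
$$
|\tilde L_{\mathcal D}(u)-\tilde L_{\mathcal S}(u)|\le\frac6{\sqrt n}\Big[\Big(2L+\frac1\tau\Big)\|u\|_*+\sqrt{\log\frac e\delta}\,\Big].
$$

(b) *Suppose $\ell$ has modulus $\omega$, and fix $R>0$. With probability at least $1-\delta$, every $u$ with $\|u\|_*\le R$ satisfies*
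$$
|\tilde L_{\mathcal D}(u)-\tilde L_{\mathcal S}(u)|\le C\Big(\Phi+\sqrt{\frac{\log(1/\delta)}n}\Big).
$$
*In particular, the right side bounds $\Gamma_{R,\rho}$ for all kernels and all $\rho\ge0$ simultaneously.*

(c) *For every $n,R,\tau,\omega$, there are a dimension $d\le Cn$, a $C^\infty$ kernel, a loss with modulus $\omega$ and a distribution $\mathcal D$ such that, with $q=\mathcal N(0,\tau^2I_d)$,*
$$
\mathbb E(\Gamma_{R,\rho})_+\ge c\,\Phi\qquad\text{for all }0\le\rho\le R/200.
$$

Thus $\Phi$ is the optimal dimension-free remainder in (1) for transport losses, and a sharpness radius up to $R/200$ does not change its order. For Lipschitz losses with $LR\ge1$, it has order $\min\{1,(L+1/\tau)R/\sqrt n\}$. The second term of $\Phi$ also shows that a condition such as (2) is necessary: that term does not decay with $n$ in the limit $\tau\to0$.

The event in (a) does not involve the kernel, so bandwidths may be chosen from the data. The bound also covers entire trajectories. If $I+u=(I+f_m)\circ\dots\circ(I+f_1)$, where each $f_j$ lies in its own space $\mathcal H_j^d$, then Lemma A.1 gives

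$$
\|u\|_*\le\sum_{j=1}^m\|f_j\|_{\mathcal H_j^d}.
$$

Generalization is therefore controlled by the RKHS length of the trajectory.

For $s$-Hölder losses, $\Phi$ has order $n^{-s/2}$ when the other parameters are fixed. Regularity of the kernel restores the rate $n^{-1/2}$ sought in (1).

**Theorem 4.3 (Regular kernels).** *Let $q$ be $\tau$-smooth, and let $\ell$ have modulus $\min\{1,Lx^s\}$. With probability at least $1-\delta$, for every $\sigma>0$, every $\sigma$-regular kernel and every $f\in\mathcal H^d$, writing $R=\|f\|_{\mathcal H^d}$,*

$$
|\tilde L_{\mathcal D}(f)-\tilde L_{\mathcal S}(f)|\le\frac C{\sqrt n}\sqrt{\frac{R^2}{\tau^2}+\frac{R^2}{s\sigma^2}\log(e+LR^s)+\log\frac e\delta}.
$$

The constant $L$ now enters only through a logarithm. Finally, we pass to the population posterior.

**Theorem 4.4 (Population KL objective).** *Assume the hypotheses of Theorem 4.2(a), 4.2(b) or 4.3, and let $\mathcal E(f)$ be the corresponding upper bound. For any fixed prior $p$, with probability at least $1-2\delta$, every $f$ covered by that result satisfies*

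$$
D_{\rm KL}(q_{[I+f]}\|P_{\mathcal D})\le D_{\rm KL}(q_{[I+f]}\|P_{\mathcal S})+\mathcal E(f)+\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

Maximizing the empirical divergence over a ball around $f$ only increases the right side. The sharpness-aware inequality behind FHBI therefore follows for every $\rho\ge0$.

## 5. Conclusion

Transports learned in an RKHS generalize at a rate independent of both the parameter dimension and the dimension of the RKHS. The reason is that their displacements have bounded nuclear size. The resulting rate is optimal for every concave modulus of continuity.

**Limitations and Future Directions.** We assume bounded losses, and we add condition (2) to the setting of Truong et al. The guarantees concern the transported distribution $q_{[I+f]}$, rather than the finite set of particles used to fit $f$. The lower bound is a worst-case statement in which the kernel and the dimension may vary with $n$. It leaves room for sharpness to help on particular problems. We have not determined whether the logarithm in Theorem 4.3 is necessary.

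## Appendix A. All Proofs

For a bounded measurable $h:\mathbb R^d\times\mathcal Z\to\mathbb R$, write

$$\Delta_h(y)=\mathbb E_zh(y,z)-\frac1n\sum_ih(y,z_i).$$

The quantity to be bounded is $\mathbb E_q\Delta_\ell(\theta+u(\theta))$. Norms in $L^2$ are taken with respect to $q$. We start with the lemmas used in the proofs. Lemmas A.2, A.5 and A.6 are standard, and are proved for completeness.

**Lemma A.1 (Nuclear size).** *The functional $\|\cdot\|_*$ is a norm, and $\|u\|_{L^2}\le\|u\|_*$. For every $f\in\mathcal H^d$ and measurable $\Psi:\mathbb R^d\to\mathbb R^d$, we have $\|f\circ\Psi\|_*\le\|f\|_{\mathcal H^d}$.*

*Proof.* The quantities $\|u\|_*$ and $\|u\|_{L^2}$ are the nuclear and Hilbert–Schmidt norms of the operator $x\mapsto\langle x,u(\cdot)\rangle$ from $\mathbb R^d$ to $L^2(q)$. This gives the first two claims.

For $u=f\circ\Psi$, this operator factors through $\mathcal H$. The first factor, $x\mapsto\langle x,f\rangle$, has Hilbert–Schmidt norm $\|f\|_{\mathcal H^d}$. The second, $h\mapsto h\circ\Psi$, has squared Hilbert–Schmidt norm $\mathbb E_qk(\Psi(\theta),\Psi(\theta))\le1$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. ∎

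**Lemma A.2 (Vector concentration).** *If $X_1,\dots,X_n$ are i.i.d. Euclidean vectors with $|X_i|^2\le2$ and average $\bar X$, then $\mathbb E\exp(n|\bar X-\mathbb EX_1|^2/32)\le\sqrt2$.*

*Proof.* By Jensen's inequality and symmetrization, it suffices to bound $\mathbb E_\varepsilon\exp(|\sum_i\varepsilon_ix_i|^2/(32n))$ for independent uniform signs $\varepsilon_i$ and fixed vectors with $|x_i|^2\le8$. For a standard Gaussian vector $\zeta$, this equals

$$
\mathbb E_{\zeta,\varepsilon}\exp\Big(\frac{\sum_i\varepsilon_i\langle\zeta,x_i\rangle}{4\sqrt n}\Big)\le\mathbb E_\zeta\exp\Big(\frac{\sum_i\langle\zeta,x_i\rangle^2}{32n}\Big)=\det(I-B)^{-1/2},
$$

where $B=\sum_ix_ix_i^\top/(16n)$. Since $B\succeq0$ and $\operatorname{tr}B\le1/2$, we have $\det(I-B)\ge1/2$. ∎

We now construct the path on which the upper bounds rest. Let $u\in L^2(q;\mathbb R^d)$, and let $g:\mathbb R^d\to\mathbb R^d$ be bounded and $\frac12$-Lipschitz. Only Theorem 4.3 needs $g\ne0$.

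Let $a_1^2,\dots,a_r^2$ be the nonzero eigenvalues of $\mathbb E_quu^\top$, with $a_i>0$ and orthonormal eigenvectors $e_i$. Put $u_i=\langle e_i,u\rangle$ and $N=\sum_ia_i=\|u\|_*$. For independent $\theta\sim q$ and $\xi\sim\mathcal N(0,I_r)$, define

$$
Y_t=\theta+g(\theta)+\sum_{i=1}^r\frac{a_i^2}{a_i^2+t^2}\big(u_i(\theta)+t\xi_i\big)e_i,\qquad t\ge0.
$$

Then $Y_0=\theta+g(\theta)+u(\theta)$ almost surely. Set

$$
J(t)=\frac12\sum_i\log\Big(1+\frac{a_i^2}{t^2}\Big),\qquad \nu(t)=\Big(\sum_i\frac{a_i^4}{(a_i^2+t^2)^2}\Big)^{1/2},
$$

$$
K=\frac N\tau+\frac{(N+\|g\|_{L^2})^2}{2\tau^2}+\mathbb E_q\|\nabla g\|_F^2.
$$

**Lemma A.3 (Speed and entropy).** *If $q$ is $\tau$-smooth, then for every $t>0$,*
$$\mathbb E|\dot Y_t|^2=\nu(t)^2,\qquad D_{\rm KL}(\operatorname{law}(Y_t)\|q)\le K+J(t).$$

*Proof.* The $e_i$-coordinate of $\dot Y_t$ is

$$
\frac{-2a_i^2t\,u_i(\theta)+a_i^2(a_i^2-t^2)\xi_i}{(a_i^2+t^2)^2}.
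$$

Its second moment is $a_i^4/(a_i^2+t^2)^2$, because $4a_i^2t^2+(a_i^2-t^2)^2=(a_i^2+t^2)^2$. This proves the first claim.

Next, for a unit vector $e$ and $x\in\mathbb R$, (2) gives

$$1=\int q(\theta+xe)\,d\theta\ge e^{-x^2/2\tau^2}\,\mathbb E_qe^{-x\langle e,\nabla V\rangle}.$$

Average over $\pm x$, use $\cosh y\ge1+y^2/2$, and let $x\to0$. We obtain

$$
\mathbb E_q\langle e,\nabla V\rangle^2\le\tau^{-2}. \tag{3}
$$

In particular, $q\in W^{1,1}(\mathbb R^d)$, so integration by parts gives $\mathbb E_q\langle\nabla V,g\rangle=\mathbb E_q\operatorname{tr}\nabla g$.

Let $W=(u_i(\theta)+t\xi_i)_{i\le r}$ and $U=Y_t-\theta-g(\theta)$. The vector $U$ is a linear function of $W$. For each fixed value of $W$, the map $\theta\mapsto Y_t$ is therefore a bi-Lipschitz bijection with Jacobian $\det(I+\nabla g)>0$.

Let $\varphi$ and $\gamma$ be the densities of $\mathcal N(0,t^2I_r)$ and $\bigotimes_i\mathcal N(0,a_i^2+t^2)$. By change of variables, the log-likelihood ratio of the law of $(Y_t,W)$ against $q\otimes\gamma$, evaluated at $(Y_t,W)$, is

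$$
V(Y_t)-V(\theta)-\log\det(I+\nabla g(\theta))+\log\frac{\varphi(t\xi)}{\gamma(W)}.
$$

Since $\mathbb EW_i^2=a_i^2+t^2$, the last term has mean $J(t)$. Data processing, (2) and the integration by parts now give

$$
D_{\rm KL}(\operatorname{law}(Y_t)\|q)\le J(t)+\mathbb E\langle\nabla V,U\rangle+\frac{\mathbb E|g+U|^2}{2\tau^2}+\mathbb E\big[\operatorname{tr}\nabla g-\log\det(I+\nabla g)\big].
$$

We bound the last three terms in turn.

- The noise $\xi$ is centered and independent of $\theta$. Hence (3) and Cauchy–Schwarz give $\mathbb E\langle\nabla V,U\rangle\le\sum_ia_i/\tau=N/\tau$.
- We have $\mathbb E|U|^2=\sum_ia_i^4/(a_i^2+t^2)\le N^2$, so $\mathbb E|g+U|^2\le(N+\|g\|_{L^2})^2$.
- If $\|B\|_{\rm op}\le1/2$, then $|\operatorname{tr}B^j|\le2^{2-j}\|B\|_F^2$ for $j\ge2$. The power series of the logarithm gives $\operatorname{tr}B-\log\det(I+B)\le\|B\|_F^2$.

These three bounds add up to $K$. ∎

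**Lemma A.4 (Integration along the path).** *Let $q$ be $\tau$-smooth. Suppose $|h|\le b$ and $h(\cdot,z)$ is $\Lambda$-Lipschitz for every $z$, where $b,\Lambda>0$. With probability at least $1-\delta$, the following hold for all $u,g$ as above and all $T>0$, with $A=K+\log(\sqrt2/\delta)$:*

$$
|\mathbb E\Delta_h(Y_T)|\le b\sqrt{32/n}\,\sqrt{A+J(T)}, \tag{4}
$$

$$
|\mathbb E\Delta_h(Y_0)-\mathbb E\Delta_h(Y_T)|\le\Lambda\sqrt{32/n}\int_0^T\sqrt{A+J(t)}\,\nu(t)\,dt. \tag{5}
$$

*The expectations are over $(\theta,\xi)$, with $\mathcal S$ fixed.*

*Proof.* First assume that $h(\cdot,z)$ is $C^1$. Put

$$G(y)=\Delta_h(y)^2/b^2+|\nabla\Delta_h(y)|^2/\Lambda^2.$$

For each $y$, apply Lemma A.2 to $X_i=(h(y,z_i)/b,\nabla h(y,z_i)/\Lambda)$. By Fubini's theorem and Markov's inequality, $\mathbb E_qe^{nG/32}\le\sqrt2/\delta$ with probability at least $1-\delta$. This event does not involve $u$ or $g$.

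On this event, use the Donsker–Varadhan inequality $\mathbb E_QF\le D_{\rm KL}(Q\|q)+\log\mathbb E_qe^F$ with $F=nG/32$. Lemma A.3 gives

$$
\mathbb EG(Y_t)\le32(A+J(t))/n\qquad\text{for all }t>0.
$$

This implies (4). It also implies (5), by Cauchy–Schwarz applied to

$$\Delta_h(Y_T)-\Delta_h(Y_0)=\int_0^T\langle\nabla\Delta_h(Y_t),\dot Y_t\rangle\,dt.$$

For general $h$, convolve in $y$ with $\mathcal N(0,j^{-2}I)$, for $j=1,2,\dots$. The resulting functions are $C^1$, have the same bounds $b,\Lambda$, and converge uniformly to $h$. Each has a good event of probability at least $1-\delta$. With probability at least $1-\delta$, infinitely many of these events occur. Passing to the limit along that subsequence proves (4) and (5). ∎

**Lemma A.5 (Lipschitz approximation).** *Let $\ell$ have modulus $\omega$. For $x>0$, define*
$$\ell_x(y,z)=\inf_{y'}\{\ell(y',z)+\omega(x)|y-y'|/x\}.$$
*Then $\ell_x$ takes values in $[0,1]$, is $\omega(x)/x$-Lipschitz, and satisfies $0\le\ell-\ell_x\le\omega(x)$. For $x\le x'$, the difference $\ell_x-\ell_{x'}$ is $2\omega(x)/x$-Lipschitz and bounded in absolute value by $\omega(x')$.*

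*Proof.* The infimum may be taken over rational $y'$, so $\ell_x$ is measurable. It is an infimum of nonnegative $\omega(x)/x$-Lipschitz functions, and taking $y'=y$ gives $\ell_x\le\ell$. By concavity, $\omega(x)/x$ is nonincreasing, and so $\omega(t)\le\omega(x)(1+t/x)$. This gives $\ell_x\ge\ell-\omega(x)$. The last claim follows from the earlier ones. ∎

**Lemma A.6 (Maxima of averages).** *Let $\bar z_1,\dots,\bar z_M$ be independent averages of $n$ independent uniform signs. Then $\mathbb E\max_j|\bar z_j|\ge c\min\{1,\sqrt{\log(2M)/n}\}$.*

*Proof.* Put $m=\min\{n,\lfloor\log_2(2M)\rfloor\}$. Split each sum into $m$ blocks of size at least $n/(2m)$. Write each block sum as its magnitude times an independent uniform sign.

For a given $j$, all $m$ signs agree with probability $2^{1-m}\ge1/M$. Thus some $j$ has this property with probability at least $1-1/e$. Choose the first such $j$. The choice is independent of the magnitudes, and each magnitude has mean at least $c\sqrt{n/m}$ by Khintchine's inequality. Hence $\mathbb E\max_j|\bar z_j|\ge c\sqrt{m/n}$. ∎

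**Lemma A.7 (Hard losses).** *There is a universal integer $d_0$ with the following property. Let $d\ge d_0$ and $\beta>0$, and let $w:\mathbb R^d\to\mathbb R^d$ be $\sqrt d/\beta$-Lipschitz. Suppose that, for every $v\in\{\pm1\}^d$, there is a displacement $u_v$ such that under $q$ the coordinates of $w(\theta+u_v(\theta))-v$ are independent, centered and sub-Gaussian with variance proxy $9$.*

*Then, for every modulus $\omega$, there are a loss with modulus $\omega$, a distribution $\mathcal D$ and a sample-dependent $\hat v$ such that $\mathcal L_{\mathcal D}\equiv1/2$ and*

$$
\mathbb E\Big[\frac12-\sup_{\|u-u_{\hat v}\|_{L^2}\le\beta/48}\tilde L_{\mathcal S}(u)\Big]\ge c\,\omega(\beta)\min\{1,\sqrt{d/n}\}.
$$

*Proof.* Let $M=\lceil e^{d/2000}\rceil$. Choose $d_0$ so that $M^2e^{-d/32}<1$ and $2Me^{-d/288}\le1/8$ whenever $d\ge d_0$. By Hoeffding's inequality and a union bound, there are sign vectors $v_1,\dots,v_M$ with $|\langle v_i,v_j\rangle|\le d/4$ for $i\ne j$. For $v\in\mathcal V=\{\pm v_1,\dots,\pm v_M\}$, put

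$$
A_v=\{y:\langle w(y),v\rangle\ge3d/4,\ \ \langle w(y),v'\rangle\le d/2\text{ for all }v'\in\mathcal V\setminus\{v\}\}.
$$

At $y=\theta+u_v(\theta)$, violating any one of these constraints requires a deviation of $d/4$ in a sum with variance proxy $9d$. Therefore

$$\Pr(\theta+u_v(\theta)\notin A_v)\le2Me^{-d/288}\le1/8.$$

If $y\in A_v$ and $y'\in A_{v'}$ with $v\ne v'$, then

$$d/4\le\langle w(y)-w(y'),v\rangle\le d|y-y'|/\beta.$$

So these sets are at least $\beta/4$ apart.

Set $\epsilon=\beta/16$, and let $B_v$ be the closed $\epsilon$-neighborhood of $A_v$. The sets $B_v$ are at least $2\epsilon$ apart. If $\|u-u_v\|_{L^2}\le\epsilon/3=\beta/48$, Markov's inequality gives

$$
\Pr(\theta+u(\theta)\in B_v)\ge1-\tfrac18-\tfrac19\ge\tfrac34. \tag{6}
$$

Define $\psi_v(y)=[\omega(\epsilon)-\omega(\operatorname{dist}(y,B_v))]_+$. Each $\psi_v$ has modulus $\omega$, since $\omega$ is subadditive. At any point, at most one $\psi_v$ is nonzero. For $z$ uniform on $\{\pm1\}^M$, let

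$$
\ell(y,z)=\frac12+\frac12\sum_{j=1}^Mz_j\big(\psi_{v_j}(y)-\psi_{-v_j}(y)\big).
$$

This loss takes values in $[0,1]$ and has $\mathcal L_{\mathcal D}\equiv1/2$. It has modulus $\omega$, because at most two of the functions $\psi_v$ contribute to the difference between two points.

Let $\bar z_j$ be the sample mean of coordinate $j$, and let $\mu=\max_j|\bar z_j|$. For a maximizing $j$, choose $\hat v=-v_j$ if $\bar z_j\ge0$, and $\hat v=v_j$ otherwise. Then $\mathcal L_{\mathcal S}-1/2$ equals $-\mu\omega(\epsilon)/2$ on $B_{\hat v}$ and is at most $\mu\omega(\epsilon)/2$ everywhere. By (6), every $u$ in the supremum satisfies

$$\tilde L_{\mathcal S}(u)\le\tfrac12-\tfrac14\mu\,\omega(\epsilon).$$

Conclude with Lemma A.6 and $\omega(\epsilon)\ge\omega(\beta)/16$. ∎

### A.1. Proof of Proposition 4.1

*Upper bound.* Fix $\epsilon>0$. Choose a point $f_1$ of the ball that maximizes $\tilde L_{\mathcal D}$ to within $\epsilon$, and delete all points within distance $\rho$ of it. Repeat on the remaining set. The chosen points are more than $\rho$ apart, so the process ends after at most $M$ steps. They do not depend on $\mathcal S$.

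A point $f$ deleted at step $j$ satisfies $\|f-f_j\|_{\mathcal H^d}\le\rho$ and $\tilde L_{\mathcal D}(f)\le\tilde L_{\mathcal D}(f_j)+\epsilon$. Hence

$$
\Gamma_{R,\rho}\le\epsilon+\max_j[\tilde L_{\mathcal D}(f_j)-\tilde L_{\mathcal S}(f_j)].
$$

By Hoeffding's inequality, the maximum is at most $\sqrt{\log(M/\delta)/(2n)}$ with probability at least $1-\delta$. Take $\epsilon$ to be the difference between the claimed bound and this quantity.

*Lower bounds.* Let $f_j$ be finitely or countably many points of the ball, at mutual distances at least $\rho+2\gamma$ for some $\gamma>0$. Given functions $h_j:\mathcal Z\to[0,1]$, define

$$
\tilde\ell(f,z)=\sup_jh_j(z)\big(1-\|f-f_j\|_{\mathcal H^d}/\gamma\big)_+.
$$

This loss is $1/\gamma$-Lipschitz in $f$. Only the $j$th term can be nonzero within distance $\rho$ of $f_j$. Therefore

$$
\Gamma_{R,\rho}\ge\sup_j\Big[\mathbb Eh_j(z)-\frac1n\sum_ih_j(z_i)\Big].
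$$

For (a), take a separated set of size $M$, let $z$ be uniform on $\{\pm1\}^M$, and let $h_j(z)=(1+z_j)/2$. Lemma A.6 and symmetry give the claim.

For (b), let $(f_j/R)$ be an infinite orthonormal sequence. Let $(h_j)$ be uniformly dense among the functions $[0,1]^m\to[0,1]$ that are $1$-Lipschitz for the maximum norm. The resulting loss is jointly Lipschitz. The function $h(z)=\min_i|z-z_i|_\infty$ belongs to this class and vanishes on the sample. By a volume bound, it is at least $\frac12(2n)^{-1/m}$ on at least half of the cube. Thus $\Gamma_{R,\rho}\ge\mathbb Eh\ge\frac18n^{-1/m}$. ∎

### A.2. Proof of Theorem 4.2(a) and (b)

Take $g=0$. Since $N/\tau\le\frac12+N^2/(2\tau^2)$, the quantity in Lemma A.4 satisfies

$$\sqrt A\le N/\tau+\lambda,\qquad\lambda=\sqrt{\log(e/\delta)}.$$

Direct integration gives $\int_0^\infty J=\pi N/2$ and $\int_0^\infty\nu^2=\pi N/4$. By Cauchy–Schwarz,

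$$
\int_0^\infty\sqrt{J(t)}\,\nu(t)\,dt\le\frac{\pi N}{\sqrt8}. \tag{7}
$$

The inequality $\log(1+x^2)\le x$ for $x\ge0$ gives $J(t)\le N/(2t)$. We also have

$$
\nu(t)^2\le\sum_i\frac{a_i^2}{a_i^2+t^2}\le\frac N{2t},\qquad \nu(t)\le\sum_i\frac{a_i^2}{a_i^2+t^2}.
$$

Consequently,

$$
\int_0^T\nu\le\sqrt{2NT},\qquad\int_0^\infty\nu\le\frac{\pi N}2. \tag{8}
$$

Work on the event of Lemma A.4. If $N>0$, choose $T=b^2/(2N\Lambda^2)$. Then $b\sqrt{J(T)}\le\Lambda N$ and $\Lambda\int_0^T\nu\le b$. Adding (4) and (5), and using (7), gives

$$
|\mathbb E\Delta_h(\theta+u(\theta))|\le\sqrt{\frac{32}n}\Big[2b\Big(\frac N\tau+\lambda\Big)+\Big(1+\frac\pi{\sqrt8}\Big)\Lambda N\Big]. \tag{9}
$$

For $N=0$, this follows directly from (4).

We can also let $T\to\infty$ in (5). Then $Y_T\to\theta$, and (7) and (8) give

$$
|\mathbb E\Delta_h(\theta+u(\theta))-\mathbb E\Delta_h(\theta)|\le\frac{C\Lambda N}{\sqrt n}\Big(\frac N\tau+\lambda\Big). \tag{10}
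$$

*Part (a).* Apply (9) with $h=\ell-1/2$, $b=1/2$ and $\Lambda=L$. The constants satisfy $\sqrt{32}\le6$ and $\sqrt{32}(1+\pi/\sqrt8)\le12$. If $L=0$, the claim is Hoeffding's inequality.

*Part (b).* Suppose first that $R>\tau\sqrt n$. By Jensen's inequality and Lemma A.1,

$$|\mathbb E\Delta_\ell(\theta+u(\theta))-\mathbb E\Delta_\ell(\theta)|\le2\,\mathbb E\,\omega(|u|)\le2\omega(R).$$

Hoeffding's inequality for $\mathbb E\Delta_\ell(\theta)$ proves the claim in this case.

Now suppose $R\le\tau\sqrt n$. Put $\epsilon=R/\sqrt n$, and use Lemma A.5 to write

$$
\ell=\ell_R+(\ell_\epsilon-\ell_R)+(\ell-\ell_\epsilon).
$$

Apply Lemma A.4 to each of the first two terms with failure probability $\delta/2$. This changes $\lambda$ by at most a constant factor. For all $u$ with $\|u\|_*\le R$, the three terms contribute as follows.

- For $\ell_R$, take $b=1$ and $\Lambda=\omega(R)/R$. Use (9) at $u=0$, together with (10). The contribution is at most $C[\lambda+\omega(R)(R/\tau+\lambda)]/\sqrt n$.
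- For $\ell_\epsilon-\ell_R$, use (9) with $b=\omega(R)$ and $\Lambda=2\omega(\epsilon)/\epsilon$. The contribution is at most $C\omega(R)(R/\tau+\lambda)/\sqrt n+C\omega(\epsilon)$.
- The last term takes values in $[0,\omega(\epsilon)]$, so it contributes at most $\omega(\epsilon)$.

Adding these bounds and using $\omega(R)\le1$ proves the inequality. The statement about $\Gamma_{R,\rho}$ follows from Lemma A.1. ∎

### A.3. Proof of Theorem 4.2(c)

It suffices to attain the largest of the three terms of $\Phi$, up to a constant. Fix $\rho\le R/200$. None of the constructions depends on $\rho$.

*First term.* Take $d=1$, any RBF kernel, and $\ell(\theta,z)=(1+z)/2$ for a uniform sign $z$. Lemma A.6 and symmetry give $\mathbb E(\Gamma_{R,\rho})_+\ge c/\sqrt n$.

*Second term.* If $R^2<d_0\tau^2$, this term is at most $\sqrt{d_0/n}$ and is covered by the first construction. Otherwise, set

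$$
d=\min\{\lfloor R^2/\tau^2\rfloor,d_0n\},\qquad u_v\equiv\frac{Rv}{\sqrt d},\qquad w(y)=\frac{\sqrt d\,y}R,\qquad\beta=R.
$$

The coordinates of $w(\theta+u_v)-v$ are independent centered Gaussians with variance $\tau^2d/R^2\le1$. Thus Lemma A.7 applies.

Choose an RBF kernel wide enough that $\|1-k_0\|_{L^2}\le1/100$, and put $f_v=k_0\,Rv/\sqrt d$. Then $\|f_v\|_{\mathcal H^d}=R$. Every $f'$ within RKHS distance $\rho$ of $f_v$ satisfies

$$\|f'-u_v\|_{L^2}\le\rho+R/100\le\beta/48.$$

Taking $f=f_{\hat v}$ in the definition of $\Gamma_{R,\rho}$ gives

$$\mathbb E(\Gamma_{R,\rho})_+\ge c\,\omega(R)\min\{1,R/(\tau\sqrt n)\}.$$

*Third term.* If $R>\tau\sqrt n$, this term is at most the second one. Otherwise, set $d=d_0n$ and $\eta=R/d\le\tau$, and define

$$
k(\theta,\theta')=\frac1d\sum_{i=1}^d\sin(\theta_i/\eta)\sin(\theta_i'/\eta).
$$

The functions $d^{-1/2}\sin(\theta_i/\eta)$ form an orthonormal basis of $\mathcal H$. Under $q$, they are independent and centered, with second moments at most $1/d$. Hence

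$$
\|f\|_{L^2}\le\|f\|_{\mathcal H^d}/\sqrt d\qquad\text{for all }f\in\mathcal H^d. \tag{11}
$$

Let $u_v(\theta)_i=v_i\eta\sin(\theta_i/\eta)$. Then $\|u_v\|_{\mathcal H^d}=\eta d=R$.

Put $X=\theta_i/\eta\sim\mathcal N(0,\tau^2/\eta^2)$. The addition formula gives $\mathbb E\cos(X+v_i\sin X)=m_0-v_im_1$, where $m_0=\mathbb E[\cos X\cos(\sin X)]$ and

$$
m_1=\mathbb E[\sin X\sin(\sin X)]\ge(\sin1)\,\mathbb E\sin^2X\ge(\sin1)\frac{1-e^{-2}}2>\frac13.
$$

Define $w(y)_i=(m_0-\cos(y_i/\eta))/m_1$. The coordinates of $w(\theta+u_v(\theta))$ are independent, have means $v_i$, and lie in an interval of length at most $6$. By Hoeffding's lemma, they have variance proxy $9$. The map $w$ is $3/\eta$-Lipschitz, so Lemma A.7 applies with $\beta=R/(3\sqrt d)$.

By (11), an RKHS perturbation of size $\rho$ has $L^2$ norm at most $R/(200\sqrt d)\le\beta/48$. Taking $f=u_{\hat v}$ and using concavity of $\omega$, we obtain

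$$
\mathbb E(\Gamma_{R,\rho})_+\ge c\,\omega\Big(\frac R{3\sqrt{d_0n}}\Big)\ge\frac c{3\sqrt{d_0}}\,\omega\Big(\frac R{\sqrt n}\Big).\qquad∎
$$

### A.4. Proof of Theorem 4.3

We split $f$ into a low-rank part and a contraction. Write $f(\theta)=Fk_\theta$, where $F:\mathcal H\to\mathbb R^d$ has Hilbert–Schmidt norm $R$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $F$ whose singular values exceed $\sigma/2$. Put $u=\Pi f$ and $g=(I-\Pi)f$. Both have RKHS norm at most $R$.

The rank $r$ of $\mathbb E_quu^\top$ is at most $4R^2/\sigma^2$, and $N\le R$. Moreover, $|g|\le R$ and

$$|g(\theta)-g(\theta')|\le\tfrac\sigma2\|k_\theta-k_{\theta'}\|_{\mathcal H}\le\tfrac12|\theta-\theta'|.$$

Each $g_i$ is $\|g_i\|_{\mathcal H}/\sigma$-Lipschitz, so $\|\nabla g\|_F^2\le R^2/\sigma^2$ almost everywhere. Therefore

$$
K\le1+3R^2/\tau^2+R^2/\sigma^2.
$$

Consider $h,b,\Lambda$ as in Lemma A.4. If $r\ge1$, choose $T=b/(\Lambda\sqrt r)$. We have $\nu\le\sqrt r$. By concavity of the logarithm and $\sum_ia_i^2\le R^2$, for $0<x\le1$,

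$$
J(xT)\le\frac r2\log\Big(1+\frac{R^2\Lambda^2}{b^2x^2}\Big)\le r\log\Big(1+\frac{R\Lambda}b\Big)+r\log\frac1x.
$$

Add (4) and (5), apply Jensen's inequality to the integral, and use $\int_0^1\log(1/x)\,dx=1$. This gives

$$
|\mathbb E\Delta_h(\theta+f(\theta))|\le2b\sqrt{\frac{32}n}\sqrt{A+r+r\log(1+R\Lambda/b)}. \tag{12}
$$

If $r=0$, the path is constant and (12) follows from (4).

Now put $x_j=(2^{-j}/L)^{1/s}$ for $j\ge0$, so that $\omega(x_j)=2^{-j}$. Define $h_0=\ell_{x_0}$, and $h_j=\ell_{x_j}-\ell_{x_{j-1}}$ for $j\ge1$. By Lemma A.5, $\sum_jh_j=\ell$ uniformly, and we may take $b_j=2^{1-j}$ and $\Lambda_j=b_j/x_j$. Furthermore,

$$
\log\Big(1+\frac R{x_j}\Big)\le\frac1s\log(1+2^jLR^s)\le\frac{j+\log(1+LR^s)}s.
$$

Apply Lemma A.4 to $h_j$ with failure probability $2^{-j-1}\delta$. These events do not depend on the kernel or on $f$. On their intersection, (12) bounds the contribution of $h_j$ by

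$$
\frac{C2^{-j}\sqrt{1+j}}{\sqrt n}\sqrt{\frac{R^2}{\tau^2}+\frac{R^2}{s\sigma^2}\log(e+LR^s)+\log\frac e\delta}.
$$

Summing over $j$ proves the theorem. ∎

### A.5. Proof of Theorem 4.4

Since the loss is bounded, every probability measure $Q$ satisfies

$$
D_{\rm KL}(Q\|P_{\mathcal D})=D_{\rm KL}(Q\|P_{\mathcal S})+\mathbb E_Q\Delta_\ell+\log(Z_{\mathcal D}/Z_{\mathcal S}),
$$

where the two divergences are either both finite or both infinite. By Jensen's inequality,

$$
\log(Z_{\mathcal D}/Z_{\mathcal S})=-\log\mathbb E_{P_{\mathcal D}}e^{\Delta_\ell}\le-\mathbb E_{P_{\mathcal D}}\Delta_\ell.
$$

The measure $P_{\mathcal D}$ does not depend on the sample. The right side is therefore a centered average of $n$ independent variables, each with range of length at most one. By Hoeffding's inequality, it is at most $\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

For $Q=q_{[I+f]}$, we have $\mathbb E_Q\Delta_\ell=\tilde L_{\mathcal D}(f)-\tilde L_{\mathcal S}(f)$. This is at most $\mathcal E(f)$ on the event of the relevant theorem. A union bound completes the proof. ∎
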